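# Computing Entropy Numbers of Linear Function Classes: A Transition at $p=2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of the linear functions with $\|\mathbf w\|_p\le1$ on a sample of $m$ points is measured by the entropy numbers $e_k$ of an evaluation operator. The classical bounds describe the worst sample. This paper determines the values of $p$ for which the entropy numbers of a *given* sample can be computed in polynomial time up to logarithmic factors. Under the randomized Exponential Time Hypothesis (ETH), they are exactly the values $p\ge2$. The results are:

- an algorithm with approximation factor $O(\sqrt{\log m})$ for every $2\le p\le\infty$;
- a proof from ETH that a power of $k$ must be lost for every $p<2$;
- the exact power, $k^{1/2}$, for convex and $p$-convex hulls ($0<p\le1$);
- as a consequence of the proof, the largest $k\times k$ minor of a matrix is hard to approximate within $k^{(1/2-\epsilon)k}$.

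## 1 Introduction

Williamson, Smola and Schölkopf [26] asked how the choice of norm affects the capacity of the class

$$\{\mathbf x\mapsto\mathbf w\cdot\mathbf x:\ \|\mathbf w\|_{\ell_p^M}\le1\}.$$

They expressed its covering numbers through the operator which evaluates $\mathbf w$ on a sample, and bounded the entropy numbers of that operator uniformly over samples. Further uniform results appear in [21, 27].

A particular sample can be far more benign than the worst one, and generalization bounds can make use of the observed covering numbers [25]. To apply such bounds, or to compare norms on a data set, one has to compute these numbers. The definition is of little help, since it involves $2^{k-1}$ centres.

We show that the norm decides whether the computation is feasible. For $p\ge2$, every evaluation operator can be split efficiently into a part of low rank and a remainder for which the uniform bound is good enough. For $p<2$, every efficient method loses a polynomial factor. For $p\le1$, which includes the class used by boosting, one cannot tell a sample that essentially attains the uniform bound from one that is almost as benign as the identity matrix.

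Section 2 fixes notation and Section 3 states the main results. Sections 4 and 5 give the algorithm and the hard samples. The proofs are in the appendices.

## 2 Definitions

Throughout, $p$ is a fixed positive rational or $\infty$, and $q$ is its conjugate exponent, with $q=\infty$ for $p\le1$. The unit ball of $\ell_p^M$ is $U_p$. Constants $c,C>0$ may depend on $p$, and $\log$ has base 2.

**Definition 1 (Entropy numbers of a sample)** *Let $X$ be the $m\times M$ matrix with rows $\mathbf x_1,\dots,\mathbf x_m$. Let $\mathcal N(\epsilon,X)$ be the least number of $\ell_\infty^m$ balls of radius $\epsilon$ which cover $X(U_p)$. Then*

$$e_k(X)=e_k(X\colon\ell_p^M\to\ell_\infty^m):=\inf\{\epsilon:\mathcal N(\epsilon,X)\le2^{k-1}\}.$$

We use the standard rules $e_{k+j-1}(S+T)\le e_k(S)+e_j(T)$ and $e_{k+j-1}(ST)\le e_k(S)e_j(T)$, valid for normed target spaces. If $Y$ consists of $j$ rows of $X$, a comparison of volumes gives

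$$e_k(X)\ge\tfrac12\,2^{-k/j}\operatorname{vol}_j(Y(U_p))^{1/j}.\tag{1}$$

For $p<1$ one has [11]

$$e_j(\mathrm{id}\colon\ell_p^M\to\ell_1^M)\le C\,(j^{-1}\log 2M)^{1/p-1}.\tag{2}$$

We need three further known results. In the first, the case $p<1$ follows from the case $p=1$ and (2).

**Theorem 2 (Maurey, Carl [6]; see also [26])** *If every row of $X$ has $\ell_q$ norm at most $\rho$, then $e_j(X)\le C\rho\,j^{-1/p}\alpha_p(j)$ for all $j$, where*

$$\alpha_p(j):=\begin{cases}\sqrt{\log2m}&2\le p\le\infty,\\ j^{1/p-1/2}\sqrt{\log2m}&1<p<2,\\ j^{1/2}(\log2mM)^{1/p}&0<p\le1.\end{cases}$$

**Theorem 3 (Artstein, Milman, Szarek and Tomczak-Jaegermann [2])** *For $1<p<\infty$ there is an integer $C$ such that $e_{Cj}(X)\le C\,e_j(X^\top\colon\ell_1^m\to\ell_q^M)$ for all $X$ and $j$.*

**Theorem 4 (Jiang and Reis [13], sharpening Matoušek [20])** *Let $Y$ be a real $m\times t$ matrix whose minors of order $j$ have absolute value at most $D^j$, for every $j$. Then $\|Y\sigma\|_\infty\le CD\sqrt{\log2m\,\log2t}$ for some $\sigma\in\{\pm1\}^t$.*

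Algorithms receive a rational matrix $X$ and the index $k$ in unary. They may be randomized, with error probability at most $1/3$.

**Definition 5 (Randomized ETH)** *This is the hypothesis that, for some $\delta>0$, no randomized algorithm decides 3SAT on $n$ variables in time $O(2^{\delta n})$.*

By the sparsification lemma [12] and the usual copying of variables, it suffices to consider formulas in which each clause has at most three variables and each variable occurs in at most three clauses. All formulas below have this form.

## 3 Approximating Entropy Numbers

As is usual for entropy numbers, the algorithm is allowed a constant factor in the index.

**Theorem 6 (Algorithm)** *A number $\hat e$ with $e_{2k}(X)\le\hat e\le\alpha\,e_k(X)$ can be computed in randomized polynomial time, where*

$$\alpha=C\begin{cases}\sqrt{\log2m}&2\le p\le\infty,\\ k^{1/p-1/2}\sqrt{\log2m}&1<p<2,\\ k^{1/2}(\log2mM)^{2/p-1}&0<p\le1.\end{cases}$$

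The converse holds even if a polylogarithmic factor is allowed in both the index and the value.

**Theorem 7 (Hardness)** *Let $\Lambda=\lceil(\log2mM)^\nu\rceil$, where $\nu\ge0$ is any constant. Suppose that either*

1. *$0<p\le1$ and $0\le\kappa<\frac12$, or*
2. *$1<p<2$ and $\kappa=\kappa(p):=\frac1{14}\bigl(\frac1p-\frac12\bigr)\bigl(1-\frac1p\bigr)^2$.*

*Under randomized ETH, no polynomial time algorithm computes, for all $X$ and $k$, a number $\hat e$ with*

$$e_{\Lambda k}(X)\le\hat e\le\Lambda k^{\kappa}e_k(X).$$

**Corollary 8 (Largest minors)** *Under randomized ETH, for no $\epsilon>0$ can the largest absolute value of a $k\times k$ minor of a $\{0,\pm1\}$ matrix be approximated in polynomial time within a factor $k^{(1/2-\epsilon)k}$.*

### 3.1 Relation to Earlier Work

Nikolov [22] approximated the largest minor within $2^{O(k)}$ when $k$ is one of the dimensions of the matrix, and asked about general $k$. Anari and Vuong [1] achieved $k^{O(k)}$. Corollary 8 shows that their factor is optimal up to the constant in the exponent.

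Placing random signs on the edges of a graph relates minors to the densest $k$-subgraph problem. For that problem the gap obtained from ETH in [18] is $k^{o(1)}$, while a nearly linear gap follows from an average-case hypothesis [19]. Our matrices may contain dense submatrices even in the unsatisfiable case. We show that these contribute little to the trace norm.

The closest hardness argument is that of Dinur and Manurangsi [9], who use long walks in a consistency graph to obtain nearly optimal gaps for 2-CSPs. In their setting each variable receives one label. A submatrix can select arbitrarily many, and most of Appendix C deals with this difficulty.

## 4 Low Rank and a Small Remainder

The algorithm rests on the following decomposition.

**Lemma 9 (Splitting)** *Given $X$ and $j$, one can compute in polynomial time a number $\rho\ge0$ and a decomposition $X=X_0+X_1$ with $\operatorname{rank}X_0\le j$, such that*

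$$e_j(X_1)\le C\rho\,j^{-1/p}\alpha_p(j),\qquad e_k(X)\ge c\,2^{-k/j}\rho\,j^{-1/p}\quad\text{for all }k.$$

For $p\le2$ this is achieved by the familiar greedy choice of a subspace [8]; see [16] for its analysis through entropy numbers in Hilbert space.

For $p>2$ we instead select rows by a determinant which is minimized over changes of density, as in the work of Lewis [15, 7]. When no row increases this determinant much, each residual splits in two. One piece is small in a Hilbert norm common to all rows, and the other is small in $\ell_q$.

The part of low rank is handled by computing volumes [10].

**Lemma 10 (Low rank)** *If $\operatorname{rank}X_0\le j$, one can compute in randomized polynomial time a number $\eta$ with*

$$e_{k+5j}(X_0)\le\eta\le C(\log2M)^{\max(0,\,1/p-1)}e_k(X_0).$$

## 5 Hard Samples

We encode an assignment by a polynomial and distribute restrictions of it, called shares. A share is short enough that all possible shares can be listed in time $2^{o(n)}$. The encoding uses standard arithmetization [3, 5], and the near transitivity of consistency goes back to Raz and Safra [23].

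### 5.1 Shares

Fix a constant $r\ge7$ and a formula with $n$ variables, where $n$ is large. Put $h=\lceil n^{1/(2r)}\rceil$ and $d=8h$. Let $\mathbb F$ be a prime field of size $f$, with $\log f=\Theta(n^{1/(4r)})$, and let $\mathbb A=\mathbb F^2$. Every polynomial in $n$ is then $f^{o(1)}$.

A function on $\mathbb A^i$ is *low* if each of its components is a polynomial of degree at most $d$ in each of the $i$ arguments.

**Definition 11 (Share)** *For $u\in\mathbb A$, let $\mathbb A^r_u$ be the union of the $r$ slices $\{z\in\mathbb A^r:z_i=u\}$. A share at $u$ is a map $\mathbb A_u^r\to\mathbb F^{14}$ which is low on every slice. Two shares are consistent if they agree wherever both are defined.*

We write $u_a$ for the point of the share $a$, and $P|_u$ for the restriction of $P$ to $\mathbb A_u^r$. There are $f^{O(n^{1-1/r})}$ shares.

**Lemma 12 (Valid shares)** *One can construct, in randomized polynomial time, an efficient test which declares certain shares valid and has the following properties.*

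1. *If the formula is satisfiable, there is a low $P\colon\mathbb A^r\to\mathbb F^{14}$ such that every $P|_u$ is valid.*
2. *If it is unsatisfiable, the points of any family of pairwise consistent valid shares are zeros of a nonzero polynomial of degree at most $4d$.*

**Lemma 13 (Inconsistent shares)** *Let $a,b$ be inconsistent and $1\le\ell\le r-2$. There is a nonzero low polynomial $\delta_{ab}\colon\mathbb A^\ell\to\mathbb F$ with the following property. If $a$ and $b$ agree at every $z$ whose coordinates include $u_a,u_b,v_1,\dots,v_\ell$, then $\delta_{ab}(v_1,\dots,v_\ell)=0$.*

In particular, for $\ell=1$, the polynomial $\delta_{ab}$ vanishes at the point of every share which is consistent with both $a$ and $b$.

### 5.2 When $p\le1$

Here both the rows and the columns are indexed by shares.

**Proposition 14** *Fix $0<p\le1$ and $0<\epsilon<1$. In randomized time $2^{o(n)}$ one can construct a $\{0,\pm1\}$ matrix $X$ and an integer $k=2^{n^{\Omega(1)}}$ such that, with probability $1-o(1)$:*

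1. *If the formula is satisfiable, $X$ has a Hadamard submatrix of order $k$, and $e_k(X)\ge\frac12k^{1/2-1/p}$.*
2. *If it is unsatisfiable, then for every $j\le k$ the minors of order $j$ are at most $(20k^\epsilon)^j$ in absolute value, and $e_j(X)\le n^{O(1)}k^\epsilon j^{-1/p}$.*

### 5.3 When $1<p<2$

Now the $\ell_q$ norms of the rows matter, so the rows must be sparse. Each row will list the shares along a curve in $\mathbb A$.

**Proposition 15** *Fix $1<p<2$. There is a constant $\kappa'>\kappa(p)$ with the following property. In randomized time $2^{o(n)}$ one can construct a $\{0,\pm1\}$ matrix $X$, an integer $k=2^{n^{\Omega(1)}}$ and a number $\epsilon_0>0$ such that, with probability $1-o(1)$:*

1. *If the formula is satisfiable, $e_k(X)\ge\epsilon_0/2$.*
2. *If it is unsatisfiable, $e_j(X)\le n^{O(1)}k^{-\kappa'}\epsilon_0$ whenever $j\ge k/n^{O(1)}$.*

## 6 Conclusions

The norm of a linear class governs both its capacity and our ability to measure that capacity on data. For $p\ge2$ the two tools of [26], the Maurey–Carl theorem and volume estimates in finite rank, suffice to approximate the entropy numbers of every sample. For $p\le1$ they lose a factor $\sqrt k$, and under randomized ETH no efficient method improves this exponent.

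For $1<p<2$ we have shown that the best exponent is positive, but we have not determined it. It lies between $\kappa(p)$ and $1/p-1/2$. We make no claim that the logarithmic factors in Theorem 6 are optimal.

## References

[1] N. Anari and T.-D. Vuong. An extension of Plücker relations with applications to subdeterminant maximization. *APPROX*, 2020.

[2] S. Artstein, V. Milman, S. J. Szarek and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geom. Funct. Anal.*, 14, 2004.

[3] L. Babai, L. Fortnow, L. Levin and M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.

[4] K. Ball. Shadows of convex bodies. *Trans. Amer. Math. Soc.*, 327, 1991.

[5] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38, 2008.

[6] B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 35(3), 1985.

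[7] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[8] R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.

[9] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.

[10] M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38, 1991.

[11] D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

[12] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, 2001.

[13] H. Jiang and V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. *SOSA*, 2022.

[14] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 11, 1983.

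[15] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.

[16] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.*, 34, 2024.

[17] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7, 1986.

[18] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.

[19] P. Manurangsi, A. Rubinstein and T. Schramm. The strongish planted clique hypothesis and its consequences. *ITCS*, 2021.

[20] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proc. Amer. Math. Soc.*, 141, 2013.

[21] S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Ann. Probab.*, 32, 2004.

[22] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[23] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

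[24] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8, 1970.

[25] J. Shawe-Taylor and R. C. Williamson. Generalization performance of classifiers in terms of observed covering numbers. *EuroCOLT*, 1999.

[26] R. C. Williamson, A. J. Smola and B. Schölkopf. Entropy numbers of linear function classes. *COLT*, 2000.

[27] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2, 2002.

# A Proofs

**Proof (Lemma 9)** If $\operatorname{rank}X\le j$, take $X_0=X$ and $\rho=0$. Assume from now on that the rank is larger.

*The case $p\le2$.* Choose rows $\mathbf y_1,\dots,\mathbf y_j$ successively, each farthest in $\ell_q$ from the span of its predecessors. The distances are nonincreasing; let $\rho$ be the last one. Form $X_0$ by replacing each row of $X$ with a nearest point of $\operatorname{span}(\mathbf y_1,\dots,\mathbf y_{j-1})$. The rows of $X_1$ have norm at most $\rho$, so Theorem 2 gives the first inequality.

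Let $Y$ have rows $\mathbf y_i$. By the Hahn–Banach theorem there is an $M\times j$ matrix $F$, with columns of norm one in $\ell_{\max(p,1)}$, such that $YF$ is triangular and $|\det YF|\ge\rho^j$. If $p<1$, multilinearity lets us replace the columns by signed coordinate vectors without decreasing $|\det YF|$. So in all cases the columns lie in $U_p$.

For $\mathbf t$ uniform on $[-1,1]^j$,

$$\mathbb E\|F\mathbf t\|_p^p\le\sum_l\Bigl(\sum_iF_{li}^2\Bigr)^{p/2}\le\sum_{l,i}|F_{li}|^p\le j.$$

Thus $\|F\mathbf t\|_p\le(2j)^{1/p}$ on at least half of the cube, and $\operatorname{vol}Y(U_p)\ge2^{j-1}(2j)^{-j/p}\rho^j$. Now apply (1).

*The case $p>2$.* Put $\gamma=1-2/p=2/q-1\in(0,1]$. For a matrix $Y$ with $i$ independent rows and columns $\xi_1,\dots,\xi_M$, and for $\omega\in(0,\infty)^M$, define

$$Q=\sum_l\omega_l^{-\gamma}\xi_l\xi_l^\top,\qquad\phi_Y(\omega)=\ln\det Q+\gamma\sum_l\Bigl(\omega_l-\frac{1+\ln(M\omega_l)}M\Bigr).$$

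By the Cauchy–Binet formula, $\ln\det Q$ is convex in the variables $\ln\omega_l$. Put $\zeta_l=\omega_l^{-\gamma/2}Q^{-1/2}\xi_l$, so that $\sum_l\zeta_l\zeta_l^\top=I$. The derivative of $\phi_Y$ in $\ln\omega_l$ is $\gamma(\omega_l-1/M-\|\zeta_l\|_2^2)$. Hence the minimum $\Phi(Y)$ of $\phi_Y$ is attained in $[1/M,2]^M$, at a point where

$$\omega_l=\|\zeta_l\|_2^2+1/M,\qquad\sum_l\omega_l=i+1,\qquad\ln\det Q\ge\Phi(Y)-i.\tag{3}$$

For the empty matrix, $\Phi=0$.

Starting from the empty matrix, repeat the following step $j$ times: among the rows of $X$ outside the current span, append one which maximizes $\Phi$. Define $\rho$ so that $2\ln\rho$ is the smallest of the $j$ increments of $\Phi$.

*Lower bound.* Let $Y$ be the final matrix and $\omega$ its minimizer. Then $\Phi(Y)\ge2j\ln\rho$. The ball $U_p$ contains the box with half-sides $(\omega_l/(j+1))^{1/p}$. Its image is the zonotope generated by the vectors $\pm(j+1)^{-1/p}Q^{1/2}\sqrt{\omega_l}\,\zeta_l$.

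We estimate its volume in the manner of Ball [4]. By (3), Hadamard's inequality and Cauchy–Binet,

$$\sum_{|L|=j}|\det\zeta_L|\prod_{l\in L}\sqrt{\omega_l}\ \ge\sum_{|L|=j}(\det\zeta_L)^2=1.$$

Consequently

$$\operatorname{vol}Y(U_p)\ge2^j(j+1)^{-j/p}(\det Q)^{1/2}\ge2^j(j+1)^{-j/p}e^{-j/2}\rho^j,$$

and (1) gives the second inequality of the lemma.

*Decomposition.* Now let $Y$ be the matrix just before the smallest increment, and let $\omega$ be its minimizer, so that $\sum_l\omega_l\le j$. Rows in the span of $Y$ are put entirely into $X_0$.

For any other row $\mathbf x$, let $\omega'$ be the minimizer after $\mathbf x$ has been appended. Let $\mathbf y$ be the residual of $\mathbf x$ after projection onto the span of $Y$, in the inner product with weights $(\omega'_l)^{-\gamma}$. We take $\mathbf y$ as the corresponding row of $X_1$. Appending $\mathbf x$ multiplies the Gram determinant by the squared length of this residual, so

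$$\phi_Y(\omega')+\ln\sum_l(\omega_l')^{-\gamma}y_l^2\le\Phi(Y)+2\ln\rho.$$

As a function of $\ln\omega$, the function $\phi_Y$ is the sum of a convex function and $\gamma\sum_l\omega_l$. Its gradient vanishes at $\omega$. Therefore

$$\phi_Y(\omega')\ge\Phi(Y)+\gamma D,\qquad D:=\sum_l\Bigl(\omega_l'-\omega_l-\omega_l\ln\frac{\omega_l'}{\omega_l}\Bigr).$$

It follows that $\sum_l(\omega_l')^{-\gamma}y_l^2\le\rho^2e^{-\gamma D}$.

Let $L=\{l:\omega_l'>4\omega_l\}$. All terms of $D$ are nonnegative, and those with $l\in L$ are at least $\omega_l'/3$. Using Hölder's inequality on $L$, we obtain

$$\sum_{l\notin L}\omega_l^{-\gamma}y_l^2\le4\rho^2,\qquad\|\mathbf y1_L\|_q^2\le\Bigl(\sum_{l\in L}\omega_l'\Bigr)^\gamma\rho^2e^{-\gamma D}\le(3De^{-D})^\gamma\rho^2\le4\rho^2.$$

Write $X_1=X'+X''$, with rows $\mathbf y1_{L^c}$ and $\mathbf y1_L$ respectively. Theorem 2 applies directly to $X''$.

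The operator $X'$ factors through the diagonal map $\operatorname{diag}(\omega_l^{\gamma/2})\colon\ell_p^M\to\ell_2^M$, whose norm is at most $j^{1/2-1/p}$. The other factor has rows of Euclidean length at most $2\rho$, so Theorem 2 applies to it with exponent 2. Adding the two bounds at index $\lceil j/2\rceil$ gives $e_j(X_1)\le C\rho j^{-1/p}\sqrt{\log2m}$.

In both cases, each step solves at most $m$ convex minimization problems. It suffices to find the distances within a factor 2 and the values of $\Phi$ within an additive constant, which changes only $c$ and $C$. This takes polynomial time. ∎

**Proof (Lemma 10)** We may assume $X_0\ne0$. First let $p\ge1$. Put $Z=X_0(U_p)$, and let $K$ be the intersection of $[-1,1]^m$ with the range of $X_0$. With volumes taken in that range, define $v(\epsilon)=\operatorname{vol}(Z+\epsilon K)/\operatorname{vol}(\epsilon K)$. Then

$$\mathcal N(2\epsilon,X_0)\le v(\epsilon)\le3^j\mathcal N(\epsilon,X_0).$$

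The first inequality follows from a maximal packing. The second holds because a cube of half-side $\epsilon$ meets the range inside a translate of $2\epsilon K$.

The algorithm of [10] estimates $v(\epsilon)$ within a factor 2. Start from a constant-factor upper bound for $\|X_0\|$, and halve the scale until the estimate first exceeds $2^k3^j$. This takes $O(k+j)$ steps, since $Z$ contains a segment of half-length $\|X_0\|$.

Let $\epsilon$ be the last scale before that happens. Then $\mathcal N(2\epsilon,X_0)\le2^{k+1}3^j$ and $\mathcal N(\epsilon/2,X_0)>2^{k-1}$. Thus $\eta=2\epsilon$ satisfies $e_{k+4j}(X_0)\le\eta\le4e_k(X_0)$.

For $p<1$, compute this number with exponent 1 and multiply it by the right side of (2). Factorization gives the lower bound on $\eta$. By Carathéodory's theorem, every point of $X_0(U_1)$ is the image of a vector in $U_1$ with at most $j$ nonzero entries. Hence $X_0(U_1)\subset j^{1/p-1}X_0(U_p)$, which gives the upper bound. ∎

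**Proof (Theorem 6)** For $k<7$, return $\|X\|=\max_i\|\mathbf x_i\|_q$, which is at most $2^{k-1}e_k(X)$.

Otherwise apply Lemma 9 with $j=\lfloor k/7\rfloor$. Let $\beta$ be its upper bound for $e_j(X_1)$, so that $\beta\le C\alpha_p(k)e_k(X)$. Apply Lemma 10 at index $k+j$ and return $\hat e=\eta+\beta$. Then

$$e_{2k}(X)\le e_{k+6j}(X_0)+e_j(X_1)\le\hat e.$$

The upper bound on $\hat e$ follows from $e_{k+j}(X_0)\le e_k(X)+\beta$. ∎

**Proof (Theorem 7 and Corollary 8)** Construct $X$ and $k$ by Proposition 14, with $\epsilon<\frac12-\kappa$, or by Proposition 15. Then $\Lambda\le n^{O(1)}=k^{o(1)}$. Run the supposed algorithm at index $j=\lfloor k/\Lambda\rfloor$.

If the formula is satisfiable, its output is at least $e_k(X)$. If not, its output is at most $\Lambda k^\kappa e_j(X)$. The two propositions separate these cases by a positive power of $k$. We therefore decide satisfiability in randomized time $2^{o(n)}$, contrary to ETH.

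For Corollary 8, use Proposition 14 with $\epsilon/2$ in place of $\epsilon$. A Hadamard matrix of order $k$ has determinant $\pm k^{k/2}$. ∎

# B Shares

**Proof (Lemma 12)** Let $\Omega=\{1,\dots,h\}^2\subset\mathbb A$, so that $|\Omega|^r\ge n$ and $|\Omega|=O(n^{1/r})$. Add private dummy clauses, which impose no condition, so that each variable has exactly three clauses.

*Placing the variables.* Give each clause an independent uniform label in $\Omega$. Each variable then has a triple of labels. The number of variables with a given triple has mean $n/|\Omega|^3$. Its variance is at most seven times its mean, because a variable shares a clause with at most six others.

By Chebyshev's inequality, with probability at least $1-7|\Omega|^6/n=1-o(1)$, every triple occurs at most $2|\Omega|^{r-3}$ times. Repeat until this holds. We can then give the variables distinct places $(z,\iota)\in\Omega^r\times\{1,2\}$, where $(z_1,z_2,z_3)$ is the triple of the variable. The value of the variable is to be the component $P_\iota(z)$.

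*The test.* For a share at $u$, let $Y$ list its values at the points with $z_i=u$ and all other coordinates in $\Omega$, for $i=1,2,3$. Index the entries by $i$, the other coordinates, and the component. If $u=o\in\Omega$, then $Y$ contains every variable of every clause labelled $o$.

Index the clauses labelled $o$ by distinct elements $c$ of $\{1,2,3\}\times\Omega^{r-1}\times\{1,2\}$, using the place of one variable from each clause. Let $Q_{o,c}(Y)$ be the product, over the literals of the clause, of the variable minus the value in $\{0,1\}$ which satisfies that literal. Put $Q_{o,c}=0$ for dummy clauses and unused indices.

Let $L_o$ be the Lagrange polynomials of the grid $\Omega$, which have degree at most $2h$, and let $Z(x)=\prod_{i=1}^h(x-i)$. The last twelve components of the share supply $12|\Omega|^{r-1}$ entries of $Y$ with $i=1$. Name them $R_{c,1}$ and $R_{c,2}$. A share at $u=(u',u'')$ is *valid* if, for every $c$,

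$$\sum_{o\in\Omega}L_o(u)Q_{o,c}(Y)=Z(u')R_{c,1}+Z(u'')R_{c,2}.\tag{4}$$

*Property 1.* Interpolate a satisfying assignment by $P_1,P_2$, with degree at most $2h$ in each argument. For the shares $P|_u$, the left side of (4) is a polynomial in $u$ of degree at most $8h=d$ which vanishes on $\Omega$. Division by $Z(u')$ and $Z(u'')$ gives polynomials $R_{c,1}(u),R_{c,2}(u)$ of degree at most $d$ which satisfy (4). Interpolating these over $\Omega^{r-1}$ defines the other twelve components of $P$.

*Property 2.* Let $T$ be the set of points of the family. If a nonzero polynomial of degree at most $d$ vanishes on $T$, we are done. Otherwise $T$ contains a set $T_0$ on which interpolation by polynomials of degree at most $d$ exists and is unique.

The shares define a function on $T_0^r$, and this extends to a unique low $P$. A share at a point of $T_0$ agrees with $P$, since each of its slices is determined by its values on $T_0^r$. Any other share in the family is consistent with these shares. So on each slice it agrees with $P$ wherever the free coordinates lie in $T_0$, and hence everywhere.

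For the shares $P|_u$, each equation (4) has degree at most $4d$ in $u$ and holds on $T$. If all of them held identically, evaluation on $\Omega$ would show that every clause has a variable with its satisfying value. The formula would then be satisfiable. So one of the equations gives the required nonzero polynomial. ∎

**Proof (Lemma 13)** Choose a point $z$ and a component at which $a$ and $b$ differ. Fix one coordinate of $z$ equal to $u_a$ and one equal to $u_b$. Let $\ell$ of the other coordinates vary, and keep the rest fixed. The chosen component of $a-b$ is then the required polynomial. ∎

# C Hard Samples for $p\le1$

## C.1 A Lemma on Random Walks

The next lemma says that, for a suitable length of walk, the endpoints reveal little about any of the steps. It uses the entropy increments of the walk, a device familiar from [14].

Consider a multigraph with at most $t$ vertices and minimum degree at least $\Delta$. Suppose that each edge has a colour in each direction, and that the edges leaving any vertex have distinct colours. Let $a_0,a_1,\dots$ be the stationary random walk. For even $\ell$, the *inward colours* of $a_0,\dots,a_\ell$ are the forward colours of the first $\ell/2$ edges and the backward colours of the last $\ell/2$ edges.

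**Lemma 16** *Let $J\in\mathbb N$ and $g<\Delta$. There is an $\ell\in\{2,4,\dots,2^J\}$ such that, for any sets $F(a,b)$ of at most $g$ colours,*

$$\Pr\{F(a_0,a_\ell)\text{ contains an inward colour}\}\le\frac{(2/J)\log t+2^J}{\log(\Delta/g)}.$$

**Proof** Let $\sigma_i\in[0,\log t]$ be the Shannon entropy of $a_i$ given $a_0$. By telescoping, one of the permitted values of $\ell$ has $\sigma_\ell-\sigma_{\ell/2}\le(\log t)/J$.

Fix $i\le\ell/2$. Given $(a_0,a_{i-1})$, the mutual information between the $i$th edge and $a_\ell$ is $\sigma_{\ell-i+1}-\sigma_{\ell-i}$. If the two were conditionally independent, the forward colour of the edge would lie in $F(a_0,a_\ell)$ with probability at most $g/\Delta$. By the data processing inequality, its actual probability $\pi_i$ satisfies

$$\pi_i\log(\Delta/g)\le\sigma_{\ell-i+1}-\sigma_{\ell-i}+1.$$

Sum over $i\le\ell/2$. Reversibility gives the same bound for the last $\ell/2$ edges. ∎

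## C.2 Proof of Proposition 14

Set $J=\lceil20/\epsilon\rceil$, $r=2^J+2$, $k=2^{\lceil n^{1/(4r)}\rceil}$ and $\Delta=\lceil k^\epsilon\rceil$. Take a prime $f\in[k^{3r},2k^{3r}]$. Choose a set $\Pi$ of $k$ independent uniform points of $\mathbb A$. With probability $1-o(1)$ they are distinct, and we use them to index a Hadamard matrix $\mathbf H$.

Index the rows and columns of $X$ by the valid shares at points of $\Pi$, and put

$$X_{ab}=\begin{cases}\mathbf H_{u_au_b}&\text{if }a\text{ and }b\text{ are consistent},\\0&\text{otherwise.}\end{cases}$$

The construction takes time $f^{O(n^{1-1/r})}=2^{o(n)}$.

If the formula is satisfiable, the shares of the polynomial in Lemma 12 give the submatrix $\mathbf H$. The unit ball of $\ell_p^k$ contains a cube of half-side $k^{-1/p}$, so (1) gives $e_k(X)\ge\frac12k^{1/2-1/p}$. From now on the formula is unsatisfiable.

**Step 1: the points are in general position.** Put $N=(4d+1)^{2r}$ and $g=3rN=n^{O(1)}$. With probability $1-o(1)$ the following holds.

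> (G) For every $\ell\le r$ and every nonzero polynomial on $\mathbb A^\ell$ of degree at most $4d$ in each argument, there is a set of at most $g$ points of $\Pi$ which meets every zero in $\Pi^\ell$ having distinct entries.

Indeed, there are at most $f^N$ such polynomials for each $\ell$, and at most $k^{3rN}$ families of $3N$ disjoint tuples of indices. By the Schwartz–Zippel lemma, the probability that some polynomial vanishes on such a family is at most

$$r\,f^Nk^{3rN}(4dr/f)^{3N}=o(1).$$

Otherwise the union of a maximal disjoint family of zeros is the required set.

**Step 2: the trace norm in terms of two graphs.** Let $V$ be a set of $t\le2k$ of the shares indexing $X$. For distinct $u,v\in\Pi$, partition the shares of $V$ at $u$ into *$(u,v)$-classes* according to their restrictions to $\mathbb A_u^r\cap\mathbb A_v^r$. A $(u,v)$-class and a $(v,u)$-class are *matched* if their restrictions are equal. Define two coloured graphs on $V$.

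- The graph $G_1$ has one edge between each matched pair of classes, with arbitrary endpoints in those classes. The colour of an edge directed towards $b$ is $u_b$.
- The multigraph $G_2$ has a matching of $\lfloor|K|/2\rfloor$ edges inside each $(u,v)$-class $K$. These edges have colour $v$ in both directions.

In each graph, the edges leaving a vertex have distinct colours. Let $E_1$ and $E_2$ be the numbers of edges.

The submatrix $X_{VV}$ is a diagonal sign matrix plus the sum of the matrices $\pm1_K1_{K'}^\top$ over ordered matched pairs $(K,K')$. Each term has trace norm at most $(|K|+|K'|)/2$, and $|K|\le1+2\lfloor|K|/2\rfloor$. Hence

$$\|X_{VV}\|_{\rm tr}\le t+2E_1+2E_2.\tag{5}$$

**Step 3: both graphs have fewer than $\Delta t$ edges.** Otherwise one of them has a subgraph of minimum degree at least $\Delta$. Apply Lemma 16 to this subgraph.

The inward colours are $u_{a_1},\dots,u_{a_{\ell-1}}$ in $G_1$, and the $\ell$ edge colours in $G_2$. In either case this tuple has distinct entries with probability at least $1-\ell^2/\Delta$. Moreover, the value at $z$ is preserved along the walk whenever the coordinates of $z$ include this tuple, $u_{a_0}$ and $u_{a_\ell}$.

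So if $a_0$ and $a_\ell$ are inconsistent, Lemma 13 shows that the tuple is a zero of $\delta_{a_0a_\ell}$. Let $F(a_0,a_\ell)$ be the set which (G) provides for this polynomial. The bound in Lemma 16 is at most $0.1+o(1)$. Therefore

$$\Pr\{a_0\text{ and }a_\ell\text{ are consistent}\}\ge0.8.\tag{6}$$

In $G_2$, all shares on a walk have the same point, so consistency means equality. By Lemma 13 and (G), two vertices are joined by at most $g$ edges. Thus $\Pr\{a_\ell=a_0\}\le g/\Delta=o(1)$, contradicting (6).

In $G_1$, given $a_1,\dots,a_{\ell-1}$, the two endpoints are independent uniform neighbours of $a_1$ and $a_{\ell-1}$. By averaging, there are sets $W,W'$ of $\Delta$ shares each, with distinct points within each set, such that $W\times W'$ contains at least $0.8\Delta^2$ consistent pairs.

Form a graph on $W\cup W'$ by joining distinct consistent shares. It has at most $2\Delta$ vertices and degree sum at least $\Delta^2/2$. By Cauchy–Schwarz,

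$$\sum_a\deg(a)^2\ge\Delta^3/8.$$

By Lemma 12 and (G), its cliques have at most $g$ vertices. Turán's theorem then shows that the neighbourhood of $a$ contains at least $\deg(a)^2/g-\deg(a)$ ordered nonadjacent pairs. By Lemma 13 and (G), a nonadjacent pair has at most $2g$ common neighbours. Hence

$$\sum_a\deg(a)^2\le g(2g+1)(2\Delta)^2\le12g^2\Delta^2.$$

The two estimates give $\Delta\le96g^2$, which is false for large $n$.

**Step 4: minors.** A $j\times j$ submatrix with $j\le k$ lies in some $X_{VV}$ with $|V|\le2j$. By (5) and Step 3, its trace norm is at most $10\Delta j$. The arithmetic–geometric mean inequality for its singular values bounds its determinant by $(10\Delta)^j\le(20k^\epsilon)^j$.

**Step 5: entropy numbers.** First let $p=1$. We use the halving method of [17]. Given $j\le k$, put $t=\lfloor(j-1)/\log(2M+2)\rfloor$. If $t=0$, the claim follows from $\|X\|\le1$. Otherwise, Theorem 4 and Step 4 show that any $2t$ vectors, each a signed column of $X$ or zero, have a signed sum of norm at most $D=n^{O(1)}k^\epsilon$.

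Take $\mathbf w\in U_1$ and put $T=2^{\lceil\log M\rceil}t$. Round the entries of $\mathbf w$ towards zero to multiples of $1/T$. This shows that $X\mathbf w$ is within $1/t$ of an average of $T$ such vectors.

Divide the vectors into blocks of size $2t$, and choose signs as above in each block. Keep the smaller sign class, and pad it with zeros to size $t$. This halves the number of terms and moves the average by at most $D/(2t)$.

After $\lceil\log M\rceil$ rounds we reach an average of $t$ vectors. There are at most $(2M+1)^t\le2^{j-1}$ of these averages. Thus $e_j(X)\le n^{O(1)}k^\epsilon/j$. For $p<1$, combine this bound with (2), using index $\lceil j/2\rceil$ in both. ∎

# D Hard Samples for $1<p<2$

Set $r=7$, $s=\lceil3q\rceil+1$ and $K=3s+4$. Take a prime $f$ with $\log f=\Theta(n^{1/(4r)})$, and put $\tau=f^{1/q}$.

A *curve* is a graph $\Gamma=\{(x,\varphi(x)):x\in\mathbb F\}$, where $\varphi$ is a polynomial of degree less than $K$. There are $k=f^K$ curves, and $k/f$ of them pass through each point.

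A *share along $\Gamma$* is a function on $\bigcup_{u\in\Gamma}\mathbb A_u^r$ with two properties. Its restriction to each $\mathbb A_u^r$ is a valid share. On each set $\{z_i\in\Gamma\}$, it is a polynomial of degree at most $Kd$ in the parameter $x$ and is low in the other arguments.

Such a function thus *contains* $f$ pairwise consistent valid shares, one at each point of $\Gamma$. There are only $f^{O(n^{1-1/(2r)})}=2^{o(n)}$ shares along curves.

## D.1 Few Curves Agree with a Given List

**Lemma 17** *Suppose the formula is unsatisfiable, and let $V$ be a set of at most $f^3$ valid shares. Call $\Gamma$ exceptional if some share along $\Gamma$ contains more than $\tau$ members of $V$. Then at most $5df^{3s}$ curves are exceptional.*

**Proof** A nonzero polynomial of degree at most $D\le4d$ on $\mathbb A$ either vanishes identically on $\Gamma$ or has at most $KD$ zeros there. The first alternative holds for at most $D$ curves, since each gives a distinct factor $y-\varphi(x)$.

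For each inconsistent pair in $V$, take the polynomial $\delta_{ab}$ of Lemma 13 with $\ell=1$. Set aside the at most $df^6$ curves on which one of these polynomials vanishes identically.

Let $\Gamma$ be any other exceptional curve. Choose a pairwise consistent set $W\subset V$ of more than $\tau$ shares at distinct points of $\Gamma$. For an inconsistent pair in $V$, at most $Kd$ members of $W$ are consistent with both.

Let $W^*\supset W$ consist of the members of $V$ which are consistent with all of $W$. Since $\tau>Kd$, the set $W^*$ is pairwise consistent. Each $b\in V\setminus W^*$ is inconsistent with some $a\in W$, and is therefore consistent with at most $Kd$ members of $W$.

Draw $s$ independent uniform members of $W$. The probability that some $b\in V\setminus W^*$ is consistent with all of them is at most $f^3(Kd/\tau)^s<1$. So $W^*$ is exactly the set of members of $V$ consistent with some $s$-tuple from $V$. There are at most $f^{3s}$ possibilities for it.

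For each possibility, Lemma 12 gives a nonzero polynomial of degree at most $4d$ which vanishes at the points of $W^*$. It has more than $\tau>4Kd$ zeros on $\Gamma$, so it vanishes on $\Gamma$. This leaves at most $4d$ curves for each $W^*$. ∎

## D.2 Proof of Proposition 15

Take a Hadamard matrix of order $N\in[k,2k)$, and assign a distinct row $\mathbf H_\Gamma$ of it to each curve. The columns of $X$ come in blocks of size $N$, one block for each valid share.

A *flag* is a pair $(\Gamma,a)$, where $a$ is a valid share at a point of $\Gamma$. Its vector equals $\mathbf H_\Gamma$ in block $a$ and is zero elsewhere. The matrix $X$ has one row for each share along a curve $\Gamma$. This row is the sum of the vectors of the $f$ flags $(\Gamma,a)$ with $a$ contained in it.

For the analysis we divide $X$ by $N^{1/q}$, so that flag vectors have $\ell_q$ norm one. This only rescales $\epsilon_0$. In this normalization we set

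$$\epsilon_0=f^{2/q-1/2}k^{-1/2}.$$

**The satisfiable case.** The polynomial of Lemma 12 supplies one row $\mathbf x_\Gamma$ for each curve, and these rows use the same block at each point. Since $q>2$, orthogonality of the Hadamard rows and Jensen's inequality give

$$\Bigl\|\sum_\Gamma c_\Gamma\mathbf x_\Gamma\Bigr\|_q^q\ge\sum_{u\in\mathbb A}\Bigl(\sum_{\Gamma\ni u}c_\Gamma^2\Bigr)^{q/2}\ge f^2\bigl(\|\mathbf c\|_2^2/f\bigr)^{q/2}.$$

By duality, the image of $U_p$ under these $k$ rows contains a Euclidean ball of radius $f^{2/q-1/2}$. It therefore contains a cube of half-side $\epsilon_0$, and (1) gives $e_k(X)\ge\epsilon_0/2$.

**The unsatisfiable case.** Let $t$ be an integer with $k/n^{O(1)}\le t\le k$. We give a short approximate description of each vector $\mathbf y=\sum_i\lambda_i\mathbf x_i$ with $\sum_i|\lambda_i|\le1$.

Let $\mu(\Gamma,a)$ be the sum of $|\lambda_i|$ over the rows containing the flag $(\Gamma,a)$, and put $\mu(a)=\sum_\Gamma\mu(\Gamma,a)$. The total mass is at most $f$, so the set $V=\{a:\mu(a)>f^{-2}\}$ has at most $f^3$ members.

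Apply Lemma 17 to $V$. *Mark* a flag $(\Gamma,a)$ with $a\in V$ if $\Gamma$ is exceptional or if $\mu(\Gamma,a)>\tau/t$. The flags with $a\in V$ on nonexceptional curves have total mass at most $\tau$. The number of marked flags is therefore at most

$$5df^{3s+3}+t=5dk/f+t\le2t.$$

Record the marked flags, together with their coefficients in $\mathbf y$ rounded to multiples of $k^{-3}$. The resulting error is at most $2k^{-2}$.

The rest of $\mathbf y$ is $\sum_i\lambda_i\mathbf x_i'$, where $\mathbf x_i'$ is $\mathbf x_i$ with its marked flags removed. Let $\mu'(a)$ be the mass of the unmarked flags at $a$. Outside $V$,

$$\sum_{a\notin V}\mu'(a)^{q/2}\le f\cdot(f^{-2})^{q/2-1}=f^{3-q}.$$

Inside $V$, the total of $\mu'$ is at most $\tau$, and $\mu'(a)\le(k/f)(\tau/t)$. Thus

$$\sum_{a\in V}\mu'(a)^{q/2}\le\tau\Bigl(\frac{k\tau}{ft}\Bigr)^{q/2-1}\le n^{O(1)}f^{(3-q)/2}.$$

Now use Maurey's empirical method. Draw $t$ independent vectors, each equal to $\operatorname{sgn}(\lambda_i)\mathbf x_i'$ with probability $|\lambda_i|$ and to zero otherwise. Let $\mathbf z$ be their average. Rosenthal's inequality [24] bounds the $q$th moment of an average of $t$ independent copies of a centred variable $\zeta$ by

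$$C\bigl(t^{-q/2}(\mathbb E\zeta^2)^{q/2}+t^{1-q}\mathbb E|\zeta|^q\bigr).$$

Applying it to each coordinate gives

$$\mathbb E\|\mathbf z-\mathbb E\mathbf z\|_q^q\le Ct^{-q/2}\sum_a\mu'(a)^{q/2}+Ct^{1-q}f.$$

Since $t\ge f^2$, the last term is at most $Ct^{-q/2}f^{3-q}$. As $\epsilon_0^q=k^{-q/2}f^{2-q/2}$, some outcome satisfies

$$\|\mathbf z-\mathbb E\mathbf z\|_q\le n^{O(1)}f^{-\theta}\epsilon_0,\qquad\theta:=\min\Bigl(\frac12-\frac1q,\ \frac1{2q}\Bigr).$$

This bound also absorbs the rounding error.

The marked flags, their coefficients and the $t$ sampled rows can be specified with $O(t\log(kmM))=O(tn)$ bits. Hence

$$e_{Ctn}(X^\top\colon\ell_1^m\to\ell_q^M)\le n^{O(1)}k^{-\theta/K}\epsilon_0.$$

Given $k/n^{O(1)}\le j\le k$, take $t$ to be a sufficiently small constant multiple of $j/n$. Theorem 3 then gives $e_j(X)\le n^{O(1)}k^{-\kappa'}\epsilon_0$ with $\kappa'=\theta/K$. Larger $j$ follow by monotonicity.

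Finally, $\theta\ge(\frac12-\frac1q)/q$ and $K\le9q+10<14q$. Therefore $\kappa'>\kappa(p)$. ∎
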